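# The Price of an Unknown Initial Distance under a Positive Inverse Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgradient descent with a geometrically decaying step size converges linearly when the inverse condition number is at least $\mu>0$, but the step size depends on the initial distance $D$ to the minimizer. We determine the cost of knowing $D$ only up to a factor $1/\beta$. Suppose that the minimizer is unique, that $\mu\le 1/16$ is known, and that the condition holds within distance $\kappa D$ of the minimizer for a known $\kappa\ge1$. For $\beta,\varepsilon\le 1/2$, the dimension-free deterministic query complexity of reaching distance $\varepsilon D$ is

$$\Theta\left(\frac{\log(1/\varepsilon)}{\mu^2}+\frac{\log(1/\beta)}{\log(1+\kappa^2\mu^2)}+\log\log\frac4\beta\right).$$

In the setting of Kim (2025), where $\kappa=1$, the unknown distance thus costs $\mu^{-2}\log(1/\beta)$ queries. For $\beta\le1/64$, an explicit example shows that randomized methods also pay this cost, even on functions that are convex on the ball. When the condition holds globally, the cost falls to an additive $\log\log(4/\beta)$.

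## 1 Introduction

Consider minimizing a locally Lipschitz function $f$ from an initial point $x_0$ at distance $D$ from the minimizer $x^*$. Goffin [9] and Shor [19] studied convex functions whose subgradients at $x$ have cosine at least $\mu$ with $x-x^*$. They showed that normalized steps of geometrically decaying length converge linearly. Kim [14] observed that convexity is unnecessary and that this *positive inverse condition number* is needed only on the ball of radius $D$ around $x^*$. When $D$ is known, $O(\mu^{-2}\log(1/\varepsilon))$ steps reach distance $\varepsilon D$. A lower bound of Guille-Escuret et al. [10] shows that this is optimal.

The room for improvement lies in the case of unknown $D$. Given a guess $R$ with $\beta D\le R\le(1-\beta)D$, the second algorithm of [14] takes $O(\beta^{-1}\mu^{-2}\log(1/\varepsilon))$ steps. One cannot simply overestimate $D$, because a long step may leave the ball on which subgradients are reliable.

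Unknown distances are well studied in convex minimization. Methods that gradually raise an estimate of $D$ have guarantees with logarithmic factors in $1/\beta$ [7, 12, 15, 16]. The bundle scheme of [4] doubles a radius up to about $\log_2(1/\beta)$ times. Bisection [2] queries distant points and pays a multiplicative $\log\log(1/\beta)$. As for lower bounds, those of [3] rely on noise, and that of [15] covers only horizons of order $\log(1/\beta)$. We know of no earlier exact-oracle lower bound in which the cost of the unknown distance multiplies the conditioning.

In this work, we let the condition hold on a ball of radius $\kappa D$ and determine the deterministic complexity in all four parameters, for $\mu\le1/16$ and $\beta,\varepsilon\le1/2$ (Theorem 9). Three cases illustrate the result.

- For $\kappa=1$, the guarantee of [14] improves to $O(\mu^{-2}\log\frac1{\beta\varepsilon})$ and no further.
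- For $1\le\kappa\le1/\mu$, the term $\mu^{-2}\log(1/\beta)$ is divided by $\kappa^2$.
- For $\kappa=\infty$, the $\log\log$ factor of bisection becomes additive. The same holds for Lipschitz convex minimization (Corollary 11).

*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $B(p,r)$ for a closed ball, $\Pi_X$ for the projection onto $X$, and $s_+=\max\{s,0\}$. We translate so that $x_0=0$, and set $D=\|x^*\|$ and $v=x^*/D$. All implied constants are absolute.

## 2 Assumption and Lower Bounds

We begin with the assumption. For $\kappa=1$, it is that of [14] in the case of a unique minimizer and no other stationary point in the ball.

**Assumption 1 (Positive Inverse Condition Number on a Ball).** The function $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz and has a unique global minimizer $x^*$, with $0<R\le D\le R/\beta$. Let $S_\kappa=B(x^*,\kappa D)$ and $S_\infty=\mathbb R^n$. For every $x\in S_\kappa\setminus\{x^*\}$, every Clarke subgradient $u\in\partial^\circ f(x)$ satisfies

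$$u\ne0\qquad\text{and}\qquad\langle u,x-x^*\rangle\ge\mu\|u\|\,\|x-x^*\|.\tag{1}$$

Throughout, $0<\mu\le1/16$, $1\le\kappa\le\infty$ and $0<\beta,\varepsilon\le1/2$.

A method knows $\mu,\kappa,\beta,\varepsilon,R$. It may query any $x\in\mathbb R^n$, and receives $f(x)$ and one element of $\partial^\circ f(x)$. Let $T^*$ be the least $T$ such that, in every dimension, some deterministic method with at most $T$ queries returns $\hat x$ with $\|\hat x-x^*\|\le\varepsilon D$. This must hold for every $f$ satisfying Assumption 1 and every choice of subgradients.

**Remark 1.** For fixed $x\ne x^*$, the vectors satisfying (1) form a convex set. For a maximum of finitely many functions that are $C^1$ near $x$, it therefore suffices to check the active gradients.

Our first construction has one block of hidden signs for each scale of $D$. A method can rule out a scale only by learning the whole block.

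**Example 1 (A staircase of scales).** Let $\beta\le1/64$, and set

$$\gamma=4\mu,\quad\theta=\gamma/8,\quad m=\lfloor(16\mu)^{-2}\rfloor,\quad N=\lfloor\log_8(1/\beta)\rfloor,\quad s_k=4\cdot8^{k-1}R.$$

Write $x=(\xi,(z_{ki})_{k\le N,\,i\le m})\in\mathbb R^{1+mN}$. For signs $\sigma_{ki}\in\{\pm1\}$, let

$$\ell_{ki}(x)=\sigma_{ki}z_{ki}+\gamma(s_k-\xi).$$

Let $y_k$ be the point with $\xi=s_k/4$, with $z_{ki}=-\sigma_{ki}\gamma s_k$ in block $k$, and with all other blocks zero. Define the convex functions

$$H(x)=\max\Big\{\theta^{N+1},\ \max_{j\le N,\,i}\frac{\theta^j}{s_j}\ell_{ji}(x)\Big\},$$

$$F_k(x)=\max\Big\{\frac{\theta^{N+1}}{s_k}\|x-y_k\|,\ \max_{j\le k,\,i}\frac{\theta^j}{s_j}\ell_{ji}(x)\Big\}.$$

Take a Lipschitz function $\chi_k$ with values in $[0,1]$ that equals $1$ on $B(y_k,0.4s_k)$ and $0$ outside $B(y_k,s_k/2)$. The hard instances are $f_k=\chi_kF_k+(1-\chi_k)H$ for $1\le k\le N$.

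**Theorem 2.** *Let $\kappa=1$ and $\beta\le1/64$. The functions $f_k$ and $F_k$ satisfy Assumption 1, are convex on $S_1$, and have minimum value $0$. For a suitable choice of subgradients, any randomized method that achieves $\|\hat x-x^*\|\le D/2$ with probability at least $2/3$ on every $f_k$, for all signs, needs*

$$T\ge\frac1{12}\Big\lfloor\frac1{256\mu^2}\Big\rfloor\Big\lfloor\log_8\frac1\beta\Big\rfloor$$

*queries. The same bound holds on the globally convex functions $F_k$ for methods that keep their queries in $S_1$.*

*Proof.* We first check the assumption. Both functions vanish at $y_k$ and are positive elsewhere. Since $m\gamma^2\le1/16$, the distance $D_k=\|y_k\|$ lies in $[s_k/4,\sqrt2s_k/4]\subseteq[R,R/\beta]$. In particular, $f_k=F_k$ on a neighborhood of $S_1$.

For $j\le k$ we have $\ell_{ji}(y_k)\le-\gamma s_k/8$. If this piece is active at $x\in S_1\setminus\{y_k\}$, then $\ell_{ji}(x)>0$, so

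$$\langle\nabla\ell_{ji},x-y_k\rangle>\mu s_k/2\ge\mu\sqrt2\,D_k\ge\mu\|\nabla\ell_{ji}\|\,\|x-y_k\|.$$

The norm term has cosine $1$, so (1) holds.

Now draw the signs independently and uniformly, and run the method on $H$. Define the *ceiling* of a piece at $x$ as its value with $\sigma_{ji}z_{ji}$ replaced by $|z_{ji}|$. To answer a query, inspect the signs in order of decreasing ceiling, breaking ties by index. Stop at the first piece that equals its ceiling, if there is one.

No uninspected piece is larger than that one, so the inspected signs determine $H(x)$. Return the gradient of the first inspected piece attaining $H(x)$, or $0$ if none does. Each newly revealed sign stops the inspection with conditional probability at least $1/2$. Thus $T$ queries reveal at most $2T$ signs in expectation, and at most $2T/m$ complete blocks.

We claim that $f_k=H$ near a query $x$ unless the inspection covers all of block $k$. This is clear outside $B(y_k,s_k/2)$. Inside that ball, $\xi\le3s_k/4$ and $\|x\|\le s_k$. Hence:

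- every ceiling in block $k$ is at least $\theta^k\gamma/4=2\theta^{k+1}$;
- the constant term, the norm term and all pieces with $j>k$ are at most $\theta^{k+1}$, because $\ell_{ji}(x)\le\sqrt2s_k+\gamma s_j\le s_j$.

If $H(x)\ge2\theta^{k+1}$, then $F_k=H=f_k$ near $x$. Otherwise the inspection cannot stop before passing all of block $k$. This proves the claim.

Let the oracle for $f_k$ copy the oracle for $H$ wherever the two functions agree locally. Unless block $k$ is completely revealed, the two runs coincide. Since $D_{k+1}=8D_k$, one output is within $D_k/2$ of $y_k$ for at most one $k$. Summing the success probabilities over $k$ gives $2N/3\le1+2T/m$. As $N\ge2$, we obtain $T\ge mN/12$.

Finally, a method that stays in $S_1$ on $F_k$ runs identically on $F_k$ and $f_k$ when their oracles agree on $S_1$. ∎

For general $\kappa$, we use nonconvex instances. They rely on the following local modification, a variant of the interpolation argument in [10].

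**Lemma 3.** *Fix $y$ and let $C(x)=\{u:\langle u,x-y\rangle>\mu\|u\|\|x-y\|\}$. Suppose that $F$ is $C^1$ near $p$, that $F(p)>0$, and that $\nabla F(p),g\in C(p)$. Then $F$ can be changed inside an arbitrarily small ball around $p$ so that $F(p)$ is unchanged and $\nabla F(p)=g$. On that ball, the new function is positive and $C^1$, with $\nabla F(x)\in C(x)$.*

*Proof.* Let $\delta>0$. Since $\int_0^\delta dr/r=\infty$, there is a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes beyond $\delta/2$, and satisfies $|r\chi'(r)|\le\delta$. Add $\chi(\|x-p\|)\langle g-\nabla F(p),x-p\rangle$ to $F$.

As $\delta\to0$, the new values on $B(p,\delta)$ tend to $F(p)$. The new gradients uniformly approach the segment from $\nabla F(p)$ to $g$, which is a compact subset of the convex set $C(p)$. The claim follows because $\{(x,u):u\in C(x)\}$ is open. ∎

**Theorem 4.** *For $1\le\kappa<\infty$,*

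$$T^*\ge\frac{\log(1/(3\beta))}{\log(1+576\kappa^2\mu^2)}.$$

*Proof.* We use constant function values and a hidden direction, as in lower bounds for nonsmooth stationarity [13].

Take a correct method with $T$ queries, which we may assume distinct, in dimension $2T+2$. Fix a unit vector $a$. At query $x_t$, choose a unit vector $e_t$ orthogonal to $a,x_1,\dots,x_t,e_1,\dots,e_{t-1}$. Return the value $1$ and the gradient $g_t=e_t-4\mu a$. At the end, choose a unit vector $e_*$ orthogonal to $a$ and to all $x_t$ and $e_t$.

For $D\in[R,R/\beta]$, let $Q_D=\{t:\|x_t\|\le(\kappa+1)D\}$. Call $D$ *untested* if

$$\sum_{t\in Q_D}\big(12\mu\|x_t\|/D\big)^2\le1.\tag{2}$$

We show that every untested $D$ is consistent with the answers. Define

$$y=\frac D2a-6\mu\sum_{t\in Q_D}\|x_t\|e_t+be_*,$$

where $b>0$ is chosen so that $\|y\|=D$. By (2), $b\ge D/\sqrt2$. The function

$$F(x)=\frac1b\max\big\{\langle e_*,y-x\rangle,\ \mu\|x-y\|\big\}$$

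has unique minimizer $y$ and satisfies (1) everywhere else.

Let $t\in Q_D$. Then $\mu\|x_t-y\|\le D/12+D/16<b$. Hence $F$ is affine near $x_t$, with $F(x_t)=1$ and $\nabla F(x_t)\in C(x_t)$. Moreover,

$$\langle g_t,x_t-y\rangle=6\mu\|x_t\|-4\mu\langle a,x_t\rangle+2\mu D\ge2\mu(\|x_t\|+D)>\mu\|g_t\|\,\|x_t-y\|.$$

Lemma 3, applied on disjoint balls that avoid $y$, installs the gradients $g_t$ for all $t\in Q_D$.

If $t\notin Q_D$, then $x_t\notin B(y,\kappa D)$. On a small ball around $x_t$, disjoint from that set and from the other balls, blend $F$ into the positive function $1+\langle g_t,x-x_t\rangle$. The resulting function satisfies Assumption 1 and reproduces every answer.

Consequently, every untested $D$ satisfies $D/2\le\|\hat x\|\le3D/2$. The untested values therefore have measure at most $\log3$ under $dD/D$. Every other $D\in[R,R/\beta]$ satisfies

$$\sum_{t\in Q_D}\min\{1,(12\mu\|x_t\|/D)^2\}\ge1.$$

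Integrate this against $dD/D$. Substituting $\omega=(12\mu\|x_t\|/D)^2$ and writing $W=144\mu^2(\kappa+1)^2$, each $t$ contributes at most

$$\int_0^W\min\{1,\omega\}\frac{d\omega}{2\omega}\le\int_0^W\frac{d\omega}{1+\omega}=\log(1+W).$$

Thus $\log(1/\beta)-\log3\le T\log(1+W)$, and $W\le576\kappa^2\mu^2$. ∎

The remaining two terms come from standard resisting oracles. The first is, up to constants, the bound of [10].

**Lemma 5.** *For every $\kappa\le\infty$, we have $T^*\ge\log(1/\varepsilon)/(4\mu^2)$ and $2^{T^*}(3T^*+6)\ge\log_2(1/\beta)$.*

*Proof.* See Appendix A. ∎

## 3 Growing-then-Decaying Step Size Design

We now match the lower bounds. Write $d(x)=-u/\|u\|$ for the subgradient $u$ returned at $x$. All queries will lie in $S_\kappa$, so if $u=0$ we have found $x^*$ and stop.

Algorithm 1 doubles a lower bound on $D$ using the distance travelled, in the spirit of [12]. It then switches to the decaying schedule of [9, 14].

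> **Algorithm 1** (Grow, then decay). **Input:** $0<L\le D$.
>
> 1. Starting from $x=0$, take $\lceil10/\mu^2\rceil$ steps $x\leftarrow x+\mu L\,d(x)$.
> 2. If $\|x\|\ge4L$, double $L$ and go to line 1.
> 3. Repeat $\lceil2\mu^{-2}\log(1/\varepsilon)\rceil$ times: set $x\leftarrow x+\mu L\,d(x)$ and then $L\leftarrow\sqrt{1-\mu^2}\,L$.
> 4. Return $x$.

**Lemma 6.** *Under Assumption 1, Algorithm 1 with input $L$ stays in $S_1$ and reaches distance $\varepsilon D$ in $O(\mu^{-2}\log\frac D{L\varepsilon})$ queries.*

*Proof.* Let $r=\|x-x^*\|\le D$. By (1), the next distance $r_+$ satisfies

$$r_+^2\le r^2-2\mu^2Lr+\mu^2L^2.$$

If $r\ge L$, this gives $r_+\le r-\mu^2L/2$. If $r\le L$, convexity in $r$ gives $r_+\le\sqrt{1-\mu^2}\,L$. So while $L\le D$, the iterates stay in $S_1$ and line 1 ends with $r\le\max\{D-5L,L\}$.

If $\|x\|\ge4L$, then $2D\ge4L$, so doubling preserves $L\le D$. Otherwise $r>D-4L$, which forces $r\le L$. Line 3 preserves $r\le L$ and shrinks $L$ to at most $\varepsilon D$. ∎

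This is optimal for bounded $\kappa$. For larger $\kappa$, we first find a better input $L$. The procedures that do so use only the following consequence of (1) at the queried points $x\in S_\kappa$:

$$\langle d(x),x^*-x\rangle\ge0,\qquad\text{and}\qquad\langle d(x),x^*-x\rangle\ge\mu D/2\ \text{ if }\|x\|\le D/2.\tag{3}$$

Algorithm 2 tests whether $D>2L$ from up to about $\lambda$ times farther away, which makes the test $\lambda^2$ times cheaper. The test needs a guess $w$ of the direction $v$. Failed tests improve this guess, and the guess is kept across scales. The certificate $D\ge A/\|G\|$ is that of [7], and learning a direction separately from a length follows [5].

> **Algorithm 2** (Testing from afar). **Input:** $0<L\le D$ and a power of two $\Lambda$ with $1\le\Lambda\le\min\{\kappa/7,1/\mu\}$. Set $w=0$ and $\lambda=\Lambda$, and repeat:
>
> 1. Let $m=\lceil121/(\lambda\mu)^2\rceil$ and $x_1=p=\lambda Lw$. For $t\le m$, let $d_t=d(x_t)$ and $x_{t+1}=\Pi_{B(p,5L)}(x_t+5Ld_t/\sqrt m)$.
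> 2. Let $G=\sum_td_t$ and $A=\sum_t\langle d_t,x_t\rangle$.
> 3. If $A>2L\|G\|$, the test *succeeds*: double $L$ and reset $\lambda=\Lambda$.
> 4. Otherwise it *fails*. If $\lambda=1$, return $L$. If $\lambda>1$, set $w\leftarrow\Pi_{B(0,1)}\big(w+G/(\lambda\|G\|)\big)$, leaving $w$ unchanged if $G=0$, and halve $\lambda$.

**Lemma 7.** *Under (3), Algorithm 2 with input $L_0$ stays in $S_\kappa$ and returns $L$ with $L\le D\le12L$. It makes $O(\mu^{-2}+(\Lambda\mu)^{-2}\log(D/L_0))$ queries.*

*Proof.* While $L\le D$, the queries have norm at most $6\lambda L$, so they lie within $7\Lambda D\le\kappa D$ of $x^*$. By (3), $A\le\langle G,x^*\rangle\le D\|G\|$. A success therefore implies $D>2L$, and $L\le D$ is preserved.

Telescoping $\|x_t-z\|^2$ gives the usual bound $\sum_t\langle d_t,z-x_t\rangle\le5L\sqrt m$ for all $z\in B(p,5L)$. Maximizing over $z$,

$$A\ge\lambda L\langle G,w\rangle+5L\|G\|-5L\sqrt m.\tag{4}$$

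Hence a failure implies

$$-\langle G,w\rangle\ge(3\|G\|-5\sqrt m)/\lambda.\tag{5}$$

Call a failure *reliable* if $\tau:=\lambda L/D\le1/12$. In that case all queries have norm at most $D/2$, and (3) and (4) give

$$\langle G,v\rangle\ge\frac{\mu m}2+\frac AD\ge\frac{\mu m}2+\tau\langle G,w\rangle-\frac{5\tau\sqrt m}\lambda.$$

Combining this with (5) and $\sqrt m\ge11/(\lambda\mu)$,

$$\langle G,v-w\rangle\ge\frac{\mu m}2-\frac{5\sqrt m}\lambda+\frac{3(1-\tau)\|G\|}\lambda>\frac{2\|G\|}\lambda.$$

Since $\|v-w\|\le2$, a reliable failure has $G\ne0$ and $\lambda>1$. Thus the algorithm can return only when $D<12L$. The same inequality shows that a reliable failure decreases $\|w-v\|^2$ by at least $3/\lambda^2$.

An unreliable failure increases $\|w-v\|^2$ by at most $4/\lambda$, and it has $1/\lambda<12L/D$. Each pair $(L,\lambda)$ occurs at most once. Summing geometric series over $\lambda$ and then over $L\le D$ gives $\sum1/\lambda\le48$ for the unreliable failures.

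Initially $\|w-v\|^2=1$, so the reliable failures satisfy $\sum3/\lambda^2\le1+4\cdot48$. Hence $\sum\lambda^{-2}\le113$ over all failures.

A test costs at most $122/(\lambda\mu)^2$ queries. There are at most $\log_2(D/L_0)$ successes, and each success with $\lambda<\Lambda$ directly follows a failure with parameter $2\lambda$. The query bound follows. ∎

When $\kappa\mu$ is large, a single query can skip many scales, and a binary search over scales becomes possible. Deciding each comparison separately would cost order $\mu^{-2}$ queries per comparison. The next lemma pays that amount only once for the whole search.

**Lemma 8.** *Let $\kappa\ge32/\mu$ and $R\le D\le R/\beta$. Under (3), a deterministic procedure that stays in $S_\kappa$ finds $L$ with $L\le D\le64L/\mu^2$ in*

$$O\left(\frac1{\mu^2}+\frac{\log(1/\beta)}{\log(1+\kappa^2\mu^2)}+\log\log\frac4\beta\right)$$

*queries.*

*Proof.* See Appendix B. ∎

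**Theorem 9.** *For $0<\mu\le1/16$, $1\le\kappa\le\infty$ and $0<\beta,\varepsilon\le1/2$, the deterministic dimension-free complexity under Assumption 1 is*

$$T^*=\Theta\left(\frac{\log(1/\varepsilon)}{\mu^2}+\frac{\log(1/\beta)}{\log(1+\kappa^2\mu^2)}+\log\log\frac4\beta\right),$$

*where the middle term is $0$ for $\kappa=\infty$. The upper bound uses only normalized subgradients at points of $S_\kappa$.*

*Proof.* Lemma 5 bounds the first and third terms by $O(T^*)$. By Theorem 4 and $\log(1+576s)\le576\log(1+s)$, the middle term is at most

$$576\,T^*+\frac{\log3}{\log(1+\mu^2)}=O(T^*).$$

For the upper bound, note that $(\kappa\mu)^{-2}\le1/\log(1+\kappa^2\mu^2)$. When $\kappa\ge7$, take the largest admissible $\Lambda$.

- If $\kappa<7$, run Algorithm 1 from $L=R$.
- If $7\le\kappa<32/\mu$, run Algorithm 2 from $L=R$, and then Algorithm 1. Here $\Lambda\ge\kappa/64$.
- If $\kappa\ge32/\mu$, run the procedure of Lemma 8, then Algorithm 2, then Algorithm 1. Here $\Lambda\ge1/(2\mu)$, so Algorithm 2 costs $O(\mu^{-2})$.

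In each case, Lemmas 6–8 give the bound. ∎

**Remark 10.** The same formula holds if (1) is valid everywhere but the method must keep its queries in $S_\kappa$. Indeed, in the proof of Theorem 4, omit the modifications for $t\notin Q_D$. The function then satisfies (1) globally and reproduces the answers up to the first query with $t\notin Q_D$. Such a method never makes that query. The instances of Lemma 5 already satisfy (1) globally.

**Corollary 11.** *Let $0<\delta\le1/16$ and $\beta\le1/2$. Consider convex $M$-Lipschitz functions on $\mathbb R^n$ with a minimizer at distance $D\in[R,R/\beta]$. The deterministic dimension-free complexity of achieving $f(\hat x)-f(x^*)\le\delta MD$ is $\Theta(\delta^{-2}+\log\log(4/\beta))$.*

*Proof.* Run the procedures of Lemmas 8 and 7 with $\mu=\delta$ and $\kappa=\infty$, cutting them off at their query bounds. If they return a value $L$, take $\lceil12/\delta^2\rceil$ normalized steps of length $\delta L$ from $0$. Output the queried point of least value.

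Suppose that no queried point is accurate enough. By convexity, each then satisfies $\langle d(x),x^*-x\rangle>\delta D$. So (3) holds and $L\le D\le12L$. Each of the final steps then lowers $\|x-x^*\|^2$ by more than $\delta^2LD\ge\delta^2D^2/12$, which is impossible.

The lower bound $\Omega(\delta^{-2})$ is classical [17]. The $\log\log$ lower bound is proved for this class in Appendix A. ∎

## 4 Conclusion

For a known $\mu\le1/16$, we have determined up to constant factors what an unknown initial distance costs a deterministic method in high dimension. The cost depends on how far the inverse condition number remains valid. On the smallest ball, excluding one scale of the distance is as expensive as gaining one bit of accuracy. On the whole space, the search over all scales adds only a doubly logarithmic term. We leave open the leading constants and the randomized complexity for general $\kappa$.

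## Appendix A. Proof for Lemma 5

**The first bound.** Work in dimension $2T+1$ and assume that the queries are distinct. Let $c_0=0$ and $r_t=(1-4\mu^2)^{t/2}R$. At query $x_t$, choose a unit vector $e_t$ orthogonal to $x_1,\dots,x_t,e_1,\dots,e_{t-1}$, and set $c_t=c_{t-1}-2\mu r_{t-1}e_t$. Return the gradient $g_t=x_t-c_t$ and the value $(\|g_t\|^2+r_t^2)^{1/2}$.

Let $y=c_T\pm r_Te_*$, where $e_*$ is a unit vector orthogonal to all $x_t$ and $e_t$. Then $\|y\|=R$. Also, $y-c_t$ has norm $r_t$ and is orthogonal to $g_t$. The returned value is therefore $\|x_t-y\|$. Since $\|g_t\|\ge2\mu r_{t-1}$, the cosine between $g_t$ and $x_t-y$ is

$$\frac{\|g_t\|}{(\|g_t\|^2+r_t^2)^{1/2}}\ge2\mu.$$

Applying Lemma 3 to $\|x-y\|$ shows that both signs are consistent with the answers, even for $\kappa=\infty$. Hence $r_T\le\varepsilon R$, which gives the first bound.

**The second bound.** Work on $\mathbb R$, and let $p_{t,y}(x)=2^{-t}(x-y)-y$. Start with $h_0(x)=-x$ and $(l_0,r_0)=(R,R/\beta)$. At query $x_t$, put $c=\sqrt{l_{t-1}r_{t-1}}$.

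- If $x_t\le c$, set $(l_t,r_t)=(c,r_{t-1})$ and $h_t=h_{t-1}$.
- Otherwise, set $(l_t,r_t)=(l_{t-1},2^{-t-2}c)$ and $h_t=\max\{h_{t-1},p_{t,r_t}\}$.

Answer according to $h_t$. By induction, $\log_2(r_t/l_t)\ge2^{-t}\log_2(1/\beta)-2(t+2)$.

Suppose that $2^T(3T+6)<\log_2(1/\beta)$. Then the intervals are nested and $r_T/l_T>2^{T+2}$. For $y\in(l_T,r_T)$, the function $f_y=\max\{h_T,p_{T+1,y}\}$ is convex and $1$-Lipschitz, with unique minimizer $y$. Being one-dimensional, it satisfies (1) globally.

Every piece added after time $t$ has the form $p_{s,y'}$ with $s>t$ and $y'>l_t$. In the first case above, $p_{s,y'}(x_t)<-x_t\le h_t(x_t)$. In the second, $p_{s,y'}(x_t)<2^{-t-1}x_t<h_t(x_t)$. So $f_y$ reproduces all answers.

The requirement $|\hat x-y|\le y/2$ implies $f_y(\hat x)-f_y(y)\le y/2$. This weaker requirement already forces $y/2\le\hat x\le(1+2^T)y$. No single $\hat x$ satisfies it for all $y\in(l_T,r_T)$, a contradiction. ∎

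## Appendix B. Proof for Lemma 8

The search resembles binary search with one-sided lies [18], and it backtracks as in [8]. The added difficulty is that the oracle can reuse one misleading subgradient at many scales. We handle this with perceptron-type learners on dyadic time intervals [6], combined by regret matching [11].

**Probes and states.** Let $\nu=\mu/8$ and $q=\min\{\nu(\kappa-1),1/\beta\}\ge2$. A *probe* at level $\ell$ in direction $w\in B(0,1)$ queries $x=\ell w/\nu$ and obtains $d=d(x)$. This point lies in $S_\kappa$ whenever $\ell\le qD$. The outcome is *yes* if $\langle d,w\rangle\ge\nu$, and *no* otherwise.

Call $\ell$ *low* if $\ell\le2\nu^2D$. Property (3) has two consequences:

- a yes implies $D\ge\langle d,x^*\rangle\ge\langle d,x\rangle\ge\ell$;
- at a low level, $\|x\|\le2\nu D$, and so $\langle d,v\rangle\ge\mu/2-2\nu=2\nu$.

A *state* is a pair $(w,c)$ with $\|w\|\le1$ and *credit* $c\ge0$. It is *sound* if $\|w-v\|^2\le1-\nu^2c$. The state $(0,0)$ is sound, and every sound state has $c\le\nu^{-2}$. To *update* a state with $d$, set

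$$h=\big(2-\langle d,w\rangle/\nu\big)_+,\qquad(w,c)\leftarrow\big(\Pi_{B(0,1)}(w+\nu hd),\ c+h^2\big).$$

If $d$ comes from a low level and $h>0$, then $\langle d,v-w\rangle\ge\nu h$. Updates from low levels therefore preserve soundness.

**A coarse scan.** Start with $L=R$ and the state $(w,c)=(0,0)$. Repeatedly probe level $qL$ in direction $w$. After a yes, replace $L$ by $qL$. After a no, update the state; here $h>1$. Stop when $c>\nu^{-2}$.

Throughout, $L\le D$. The final state is unsound, so some probed level was not low. Since the levels never decrease, $qL>2\nu^2D$ at the end.

The scan uses at most $\nu^{-2}+1+\log_q(1/\beta)$ probes. This is within the claimed bound, because $\nu(\kappa-1)\ge\kappa\mu/16$ and $\log(1+\kappa^2\mu^2)\le11\log(\kappa\mu/16)$ for $\kappa\mu\ge32$.

Now let $N=\lfloor\log_2q\rfloor$, $P=\lceil\log_2N\rceil$ and $L_j=2^jL$. Let $k$ be the largest $j\in\{1,\dots,N\}$ for which $L_j$ is low, with $k=0$ if there is none. Whether $k<N$ or $k=N$, we have $D\le L_k/\nu^2$. It thus suffices to find an index $a\ge k$ with $L_a\le D$, using $O(\nu^{-2}+P)$ probes.

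**The binary search.** We keep an index $a$, initially $0$, and a stack of larger indices, initially containing only $N$. Certain probes are called *ticks* and are numbered $1,2,\dots$.

Each dyadic interval $I=\{j2^i,\dots,(j+1)2^i-1\}$, with $j\ge1$ and $i\ge0$, has a *learner* with a state $(w_I,c_I)$ and a score $Z_I$. The learner is created just after tick $\min I-1$, or at the start if $\min I=1$. It begins with score $0$ and a copy of the *certified* state of largest credit. The state $(0,0)$ is certified. The final state of a retired learner becomes certified once $a$ is at least every index at which that learner was updated.

Each round proceeds as follows.

1. Let $b$ be the top of the stack. Give each live learner the weight $\pi_I=|I|^{-1/2}(Z_I)_+$. Probe level $L_b$ in direction $\sum\pi_Iw_I/\sum\pi_I$, or in direction $0$ if all weights vanish.
2. After a yes, set $a=b$, pop $b$, and end the round.
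3. After a no, update every live learner, obtaining numbers $h_I$. Any learner whose credit has grown by at least $|I|/4$ since its creation retires as *successful*. If this happens, end the round.
4. Otherwise the probe is a tick. Add $1-h_I$ to each live score. Learners whose intervals end at this tick retire as *unsuccessful*. If $b-a\ge2$, push $\lfloor(a+b)/2\rfloor$.

Stop and return $L_a$ when the stack is empty, in which case $a=N$, or after

$$t=\lceil32\nu^{-2}\rceil+204800(P+1)$$

ticks. There are at most $t+1$ yes outcomes. At most $2t$ intervals start by tick $t$, so at most $2t$ rounds end in line 3. The total is $O(t)$ probes, and $L_a\le D$ always.

Suppose, for a contradiction, that $a<k$ after $t$ ticks. By induction, all certified states are then sound.

**Unsuccessful learners are rare.** At a tick the outcome is no, so

$$\sum_I\pi_I(1-h_I)\le\sum_I\pi_I\big(\langle d,w_I\rangle/\nu-1\big)\le0.$$

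Consider $\Phi=\sum_I|I|^{-1/2}(Z_I)_+^2$, with the scores of retired learners frozen. Since $(Z+s)_+^2\le Z_+^2+2Z_+s+s^2$, a tick increases $\Phi$ by at most $\sum_{I\text{ live}}|I|^{-1/2}(1+h_I^2)$.

A learner takes part in at most $|I|$ ticks, and $\sum h_I^2<|I|/4$ over those ticks. At most $t/2^i$ intervals of length $2^i$ start by tick $t$. Therefore

$$\Phi\le\frac54\,t\sum_{i\ge0}2^{-i/2}<5t.$$

An unsuccessful learner takes part in exactly $|I|$ ticks. By Cauchy–Schwarz, $\sum h_I\le|I|/2$ over those ticks, so $Z_I\ge|I|/2$. It follows that

$$\sum_{I\text{ unsuccessful}}|I|^{3/2}\le20t.\tag{6}$$

**Few ticks are high.** Call a tick *high* if $b>k$. At a high tick, $b-a\ge2$, so the midpoint is pushed. Indices above $k$ are never popped.

If the midpoint exceeds $k$, it is the top at the next tick. Otherwise, the next high tick occurs only after the midpoint has been popped and has become $a$. In both cases, the gap at the next high tick is at most $\lceil(b-a)/2\rceil$. So there are at most $P$ high ticks.

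The other ticks form at most $P+1$ maximal runs. In each run $J$, select a dyadic interval $I_J\subseteq J$ with $|I_J|\ge|J|/4$.

**Credits of selected learners add up.** A top index above $k$ remains on top until the next tick, which is then high. Hence a selected learner is updated only at indices at most $k$, and its state stays sound.

At the high tick following its run, the stack contains only indices above $k$. All indices used by the learner have thus been popped. Its final state is therefore certified before any learner of a later run is created.

Each selected learner consequently starts with at least the final credit of the previous one. The last one is sound, so

$$\sum_{I_J\text{ successful}}\frac{|I_J|}4\le\nu^{-2}.\tag{7}$$

Combining (7) with (6) and Hölder's inequality,

$$t\le P+4\sum_J|I_J|\le P+16\nu^{-2}+4(P+1)^{1/3}(20t)^{2/3}.$$

Since $t\ge204800(P+1)$, the last term is at most $t/2$. Then $t\le2P+32\nu^{-2}$, contradicting the choice of $t$. Hence $a\ge k$, and $L_a\le D\le L_a/\nu^2=64L_a/\mu^2$. ∎
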